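# Integer Linear Programming on an Arbitrary Incidence Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eiben, Ganian, Knop and Ordyniak (IJCAI 2018) proved that integer feasibility of a system of linear inequalities is decidable in polynomial time when its incidence graph is acyclic. We show how far this extends by proving lower bounds that apply to each individual incidence graph.

Our first results concern binary coefficients. Let $\kappa(H)$ be the largest size of a set of variables that are connected in $H$ and stay connected whichever single constraint is deleted. We translate every 3-CNF formula with at most $\kappa(H)/350$ clauses, in polynomial time, into an equivalent system whose incidence graph is exactly $H$. A decomposition, combined with a recent algorithm of Luo, gives the matching running time $2^{O(\kappa)}|I|^{O(1)}$.

For unary coefficients and unrestricted domains, $\kappa$ is replaced by a parameter $\rho\le\kappa$ defined through strongly connected orientations. We give an $|I|^{O(\rho^4)}$ algorithm and, given an orientation attaining $\rho(H)$, a translation of formulas with at most $\rho(H)/60$ clauses. In particular, feasibility with unary coefficients is NP-complete when the incidence graph is a single cycle.

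## 1 Introduction

Integer Linear Programming (ILP) is NP-complete, and much effort has gone into finding structure that makes it tractable. The classical examples are instances with few variables [Lenstra, 1983] and unary instances with few constraints [Papadimitriou, 1981]. More recent work uses graphs that record which variables occur in which constraints [Jansen and Kratsch, 2015; Ganian *et al.*, 2017; Koutecký *et al.*, 2018].

Most graph-based algorithms also need small coefficients or small domains. An exception is due to Eiben *et al.* [2018, Theorem 7]: feasibility of a system of inequalities is decidable in polynomial time whenever its incidence graph is a forest. The same paper shows that, even with unary coefficients, optimization on such instances is NP-hard, and so is feasibility when the primal graph is a star.

In this paper we ask the question for all incidence graphs at once. Given $H$, how hard can an instance with incidence graph $H$ be? A reduction answering this cannot design its own graph. It must work on a cycle, on two long constraints, and on anything in between. Nor can it write an equation as two inequalities, since that would change the graph.

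Our first results treat binary coefficients. View the constraints as hyperedges on the variables, and let $\kappa(H)$ be the size of the largest 2-edge-connected component. These components can be solved one at a time, which extends the algorithm for forests ($\kappa=1$). Our main lower bound, Theorem 2, shows that every graph $H$ can host 3-SAT with $\Omega(\kappa(H))$ clauses. Under the Exponential Time Hypothesis (ETH), the optimal running time is therefore $2^{\Theta(\kappa)}$, up to polynomial factors, on every efficiently constructible family $(H_n)$ with $\kappa(H_n)=\Theta(n)$.

The second part treats unary coefficients with unrestricted domains. Here $\kappa$ is the wrong measure: two long constraints give a large $\kappa$ but an easy problem. We introduce a parameter $\rho$ and show that every graph hosts 3-SAT with $\Omega(\rho)$ clauses. We also give an $|I|^{O(\rho^4)}$ algorithm, based on a proximity theorem specific to feasibility. Both pairs of results transfer to optimization. Table 1 summarizes them.

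| Coefficients | Feasibility | Optimization | Running time | Clauses hosted by every graph |
|---|---|---|---|---|
| binary | $p=\kappa$ | $p=\mu$ | $2^{O(p)}\lvert I\rvert^{O(1)}$ | $p/350$ |
| unary | $p=\rho$ | $p=\tau$ | $\lvert I\rvert^{O(p^4)}$ | $p/60$ |

Table 1: Results for inequality form and unrestricted domains (Theorems 1, 2, 7, 8 and Corollary 15). The parameters are defined in Subsection 2.2. The unary reduction takes a witness for the parameter as part of its input.

**Related Work and Technical Remarks.** Lower bounds for arbitrary graphs are known for constraint satisfaction with explicitly listed relations [Grohe, 2007; Marx, 2010]. The structural ILP lower bounds we know of use graphs chosen by the reduction. Closest to ours are those of Eiben *et al.* [2018] and the results on star-like systems from Diophantine approximation [Lagarias, 1985; Eisenbrand and Rothvoß, 2009; Deppert *et al.*, 2021]. Hardness is also known for bounded incidence treedepth [Eiben *et al.*, 2019] and for path-like systems of equations [Briański *et al.*, 2025]. Those two results hold for constant coefficients, so ours do not subsume them. Kimura and Makino [2016] classify integer systems by an index of their sign pattern.

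Only our upper bounds for binary coefficients use the preprint of Luo [2026]. With the algorithm of Kannan [1987] instead, $2^{O(\kappa)}$ becomes $\kappa^{O(\kappa)}$.

## 2 Preliminaries

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1_Y$ for the indicator vector of $Y$. We use Turán's bound: in a graph with $r$ vertices and $e$ edges, the greedy algorithm finds an independent set of size at least $r^2/(r+2e)$.

In a 3-CNF formula, each clause has three distinct variables and each variable occurs in some clause. Under ETH, satisfiability of such formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo *et al.*, 2001].

### 2.1 Integer Linear Programming

We follow the conventions of Eiben *et al.* [2018]. An instance $I$ of ILP FEASIBILITY has integer variables with possibly unbounded interval domains, and constraints $A(x)\le b_A$ with integer coefficients. In UNARY-COEFFICIENT ILP FEASIBILITY, coefficients and right-hand sides are written in unary, and domain endpoints in binary.

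A *pattern* is a bipartite graph whose two sides are called variables and constraints. The *incidence graph* of $I$ is the pattern joining each constraint to the variables with a nonzero coefficient in it. Domains do not count as constraints.

We use four known results, in which $n$ is the number of variables.

- **(F1)** A feasible instance has a solution of polynomial bit length [Papadimitriou, 1981].
- **(F2)** Feasibility is decidable deterministically in time $2^{O(n)}|I|^{O(1)}$ [Luo, 2026, Theorem 1.1].
- **(F3)** Suppose all domain endpoints and left-hand side coefficients have absolute value at most $W$. Given a tree decomposition of the incidence graph of width $w$, feasibility is decidable in time $(2nW)^{O(w+1)}|I|^{O(1)}$ [Ganian *et al.*, 2017].
- **(F4)** Suppose the inverses of all nonsingular submatrices of $M$ have entries of absolute value at most $\chi$. If $Mx\le b$ has a real solution and $Mv\le b+e\mathbf 1$ with $e\ge0$, then some real solution $x$ has $\|x-v\|\le n\chi e$. This is Hoffman's bound [Schrijver, 1986, Theorem 10.5].

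A *circuit* of a matrix is a minimal dependent set of columns. The *fundamental graph* of a column basis $B$ joins each column outside $B$ to the members of $B$ used in its expansion. Two columns lie in a common circuit exactly when they lie in the same component of this graph [Krogdahl, 1977]. Such a circuit can be found in polynomial time by deleting columns as long as this test still succeeds. We call the matrix *connected* if its fundamental graph is connected.

### 2.2 Cells and Strong Sets

Let $H$ be a pattern. For a set $Y$ of variables, $H[Y]$ is the subgraph induced by $Y$ and its neighbours. A pattern is *robust* if it is connected and no constraint is a cut vertex.

Call two variables equivalent if they are connected in $H$ and in $H-A$ for every constraint $A$. The equivalence classes are the *cells* of $H$, and $\kappa(H)$ is the largest size of a cell.

**Observation 1.** *Identifying each cell to a single vertex, and merging parallel edges, turns $H$ into a forest. For each cell $K$, the pattern $H[K]$ is robust.*

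*Proof.* Two cells on a cycle of the quotient would remain connected after the deletion of any constraint, so they would coincide. Hence the quotient is a forest. A path that leaves $K$ through a constraint could therefore return only through that same constraint. So paths between variables of $K$ stay in $H[K]$, which gives robustness. □

A set $Y$ of variables is *strong* if every constraint of $H[Y]$ can be given an *owner* among its neighbours in $Y$ so that the following digraph on $Y$ is strongly connected: each constraint contributes arcs from its owner to its other neighbours in $Y$. Extra arcs do no harm, so it suffices to name owners for some of the constraints. Let $\rho(H)$ be the largest size of a strong set.

In a strong set, every variable reaches the owner of a constraint $A$ without using $A$. Hence $\rho\le\kappa$. A cycle with $n$ variables has $\rho=\kappa=n$. Two constraints on the same $n\ge2$ variables give $\kappa=n$ and $\rho=2$.

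For optimization we need two more parameters. Let $\mu(H)$ be the largest number of variables in a connected component. Let $\tau(H)$ be the largest number of variables in a *thin tree*, that is, a subtree in which every constraint has degree two. None of the four parameters increases when passing to a subgraph.

## 3 ILP with Binary Coefficients

This section shows that $\kappa$ governs feasibility when the numbers are unrestricted.

**Theorem 1.** *An instance $I$ of ILP FEASIBILITY with incidence graph $H$ can be decided in time $2^{O(\kappa(H))}|I|^{O(1)}$.*

**Theorem 2.** *There is a polynomial-time algorithm that takes a pattern $H$ and a 3-CNF formula $\varphi$ with at most $\kappa(H)/350$ clauses, and outputs an instance of ILP FEASIBILITY with incidence graph $H$ that is feasible if and only if $\varphi$ is satisfiable.*

### 3.1 Towards a Proof of Theorem 1

We adapt the leaf-removal algorithm of Eiben *et al.* [2018] to the forest of cells.

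**Lemma 3.** *Feasibility of $I$ can be decided in polynomial time using feasibility queries of the following kind. Each query has the variables of one cell $K$, and its left-hand sides are restrictions to $K$ of distinct constraints of $I$. Its right-hand sides and domains are written in binary.*

*Proof.* Make all domains finite using (F1), and check constraints without variables directly. Root each tree of the forest in Observation 1 at a cell. For a cell $K$ with parent constraint $A$, let $\mathrm{val}(K)$ be the minimum of $A|_K$ over all assignments to the subtree of $K$ that satisfy the constraints in that subtree.

We compute these values from the leaves upwards. Let $B$ be a child constraint of $K$. The subtrees below $B$ interact with each other and with the rest of $I$ only through $B$, so each may minimize its contribution to $B$. We can thus replace $B$ by
$$B|_K(x)\le b_B-\sum_{K'\text{ child of }B}\mathrm{val}(K').$$
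One query tests whether the resulting system on $K$ is feasible, and we reject if it is not. Binary search on an upper bound for $A|_K$ then finds $\mathrm{val}(K)$. We accept if all roots pass the test. □

Theorem 1 follows by answering the queries with (F2).

### 3.2 Lower Bounds

We first place a matrix $C$ with zero column sums on a largest cell. The inequalities $Cu\le0$ then force $Cu=0$. Next we find linearly many variables that can each influence one target variable within $\ker C$. Finally we rescale the variables so that the target computes a prescribed weighted sum.

**Lemma 4.** *Let $K$ be a cell of size $k\ge2$. In polynomial time one can compute a connected integer matrix $C$, with columns indexed by $K$ and rows by constraints, whose row sums and column sums are all zero. It has at most $4k$ nonzero entries, all on edges of $H$.*

*Proof.* We grow a robust subgraph $G$ of $H[K]$, starting from one variable. While $G$ misses a variable of $K$, choose a constraint $A$ adjacent to variables $x\in G$ and $y\in K\setminus G$. Add a shortest path in $H[K]-A$ from $y$ to $G-A$, the edge $yA$, and, if $A$ is new, the edge $Ax$.

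The added edges form a path between two distinct old vertices, or a cycle through the variable $x$. So $G$ remains robust. A step that adds $j\geq1$ variables adds at most $2j+2\le4j$ edges. Hence the final $G$ has at most $4k$ edges.

For each constraint $A$ of $G$ and each pair $x,y$ of its neighbours in $G$, choose a cycle of $G$ containing the path $xAy$. Put $+1$ and $-1$ alternately on its edges. This gives matrices $C_1,C_2,\dots$ with zero row and column sums. Set $C=\sum_i2^iC_i$.

Let $\emptyset\ne Y\subsetneq K$. Some constraint $A$ has neighbours in $G$ both inside and outside $Y$. The numbers $(C_i\mathbf 1_Y)_A$ lie in $\{-1,0,1\}$ and are not all zero. Therefore $C\mathbf 1_Y=-C\mathbf 1_{K\setminus Y}$ is nonzero, and the column spans of $Y$ and $K\setminus Y$ meet nontrivially. So $Y$ is not a component of a fundamental graph. □

**Lemma 5.** *In polynomial time one can find $S\subset K$ with $|S|\ge k/50$, a variable $t\in K\setminus S$, and column bases $B_s$ of $C$ for $s\in S$, such that $s\notin B_s$ and the expansion of $s$ in $B_s$ uses $t$. Moreover, one of the following holds.*

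1. *Every $B_s$ is disjoint from $S$.*
2. *Every $s\in S$ has a row $A_s$ in which $s$ is the only member of $S$ with a nonzero entry.*

*Proof.* Let $r$ be the rank of $C$. Then $1\le r<k$.

Suppose $r<2k/5$. Take a basis $B$. By greedily adding at most $r-1$ columns, we obtain $Y\supseteq B$ that induces a connected subgraph of the fundamental graph. Put $S=K\setminus Y$, so that $|S|>k/5$, and choose $t\in B$. For $s\in S$, the submatrix on $Y\cup\{s\}$ is connected, so it has a circuit $Z$ containing $s$ and $t$. Extend $Z\setminus\{s\}$ to a basis $B_s\subseteq Y$. This gives case 1.

Suppose $r\ge2k/5$. A nonsingular $r\times r$ submatrix supplies $r$ nonzero entries in distinct rows and columns. Say that two of them conflict if the row of one has a nonzero entry in the column of the other. There are at most $4k-r$ conflicts. Turán's bound gives at least $r^2/(8k)\ge k/50$ entries with no conflicts among them. Let $S$ be their columns and choose any $t\notin S$. For each $s\in S$, take a circuit $Z$ containing $s$ and $t$, and extend $Z\setminus\{s\}$ to a basis $B_s$. This gives case 2. □

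From now on $K$ is a largest cell and $\varphi$ has $m$ clauses, where $1\le m\le k/350$. Discard the zero rows of $C$. Let $\Gamma$ be the sum of the absolute values of its entries, and put $R=4\Gamma^2$.

**The formula as one equation.** Introduce a nonnegative integer $j_\ell$ for each literal and $j_c$ for each clause. Consider the equations
$$j_\xi+j_{\neg\xi}=1\quad(\xi\text{ a variable}),\qquad j_c+\sum_{\ell\in c}j_{\neg\ell}=2\quad(c\text{ a clause}).$$
They are solvable exactly when $\varphi$ is satisfiable, and every solution has entries in $\{0,1,2\}$. There are $n\le7m\le k/50$ unknowns. Shrink $S$ to size $n$ and index the unknowns by $S$.

Multiply the equations by distinct powers of $4R+1$ and add them, obtaining $a\cdot j=b$. For $j\in\{0,\dots,R\}^S$, each original left-hand side lies between $0$ and $4R$. On this range, $a\cdot j=b$ is therefore equivalent to the whole system. Put $M=1+b+R\sum_sa_s$.

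**The equation inside $\ker C$.** We approximate the numbers $a_s/M$ using prime-power denominators, in the spirit of Lagarias [1985]. Let $N_s=K\setminus B_s$. For $v\in N_s$, let $w^{s,v}$ be the kernel vector that equals $1$ at $v$ and $0$ on the rest of $N_s$. Then $w^{s,s}_t\neq0$, and
$$u=\sum_{v\in N_s}u_vw^{s,v}\qquad\text{for all }u\in\ker C\text{ and }s\in S.\tag{1}$$

Let $D$ be the least common multiple of the nonzero entries of $C$ and the denominators in all $w^{s,v}$. Let $W=\max\|D^2w^{s,v}\|$. Take the first $n$ primes not dividing $D$, one for each $s\in S$, and let $p_s$ be the least power of its prime that is at least $4nRMW$. Put
$$P=\prod_{s\in S}p_s,\qquad P_v=\prod_{s:\,v\in N_s}p_s,\qquad g^s=\sum_{h\in S:\,s\in N_h}\lambda_{h,s}\frac{P}{p_h}D^2w^{h,s}.$$
Here $\lambda_{h,s}=1$ for $h\ne s$, and $\lambda_{s,s}$ is an integer coprime to $p_s$ chosen so that
$$\left|\frac{g^s_t}{P}-\frac{a_s}{M}\right|\le\frac1{4nRM}.\tag{2}$$
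Such a choice exists. Changing $\lambda_{s,s}$ by one moves $g^s_t/P$ by a fixed nonzero amount of size at most $W/p_s$, and one of any two consecutive integers is coprime to $p_s$.

Each $g^s$ lies in $\ker C\cap D\mathbb Z^K$. Modulo $p_h$, only the summand indexed by $h$ can be nonzero. It follows that $P_v$ divides $g^s_v$ for $v\neq s$, and that $\alpha_s:=g^s_s$ is coprime to $P_s$. In case 1 of Lemma 5 we have $S\subseteq N_h$ for every $h$, and so $g^s_v=0$ for $v\in S\setminus\{s\}$.

**Lemma 6.** *Let $j\in\{0,\dots,R\}^S$, and consider the conditions*
$$P_v\mid u_v\ \ (v\notin S),\qquad u_s\equiv\alpha_sj_s\!\!\pmod{P_s}\ \ (s\in S),\qquad\left|\frac{u_t}{P}-\frac bM\right|\le\frac1{4M}.\tag{3}$$
*If $a\cdot j=b$, then $u=\sum_sj_sg^s$ satisfies (3). Conversely, if some $u\in\ker C\cap\mathbb Z^K$ satisfies (3), then $a\cdot j=b$.*

*Proof.* The first claim follows from (2) and the divisibility properties above.

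For the second, put $u'=u-\sum_sj_sg^s$. Then $P_v\mid u'_v$ for all $v$. For each $h\in S$, identity (1) shows that $p_h$ divides every entry of $Du'$, and hence of $u'$. So $u'_t/P$ is an integer. By (2) and (3), the number $(b-a\cdot j)/M$ is within $1/(2M)$ of this integer, and therefore equals it. Since $|b-a\cdot j|<M$, it is zero. □

*Proof of Theorem 2.* We first build an instance on variables $x_v$, $v\in K$, whose incidence graph is a subgraph of $H$. For $v\notin S$, write $u_v=DP_vx_v$. The domain of $x_t$ expresses the last condition of (3). Domains not mentioned are unbounded.

**Case 1.** Give $x_s$ the domain $\{0,1,2\}$ and write $u_s=\alpha_sx_s$. The constraints are $Cu\le0$. Every solution has $Cu=0$, so Lemma 6 with $j_s=x_s$ shows that $\varphi$ is satisfiable.

Conversely, let $j\in\{0,1,2\}^S$ satisfy $a\cdot j=b$. The vector $u=\sum_sj_sg^s$ has $u_s=\alpha_sj_s$. Its other entries are divisible by $DP_v$, because $D$ and $P_v$ are coprime. So it gives a solution.

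**Case 2.** Here $j_s$ will be the slack of row $A_s$, suitably scaled. Let $c_s=C_{A_s,s}$ and $Q=7\Gamma^3P$. Choose integers $q_s$ with the sign of $c_s$ such that
$$q_s\alpha_s\equiv1\pmod{P_s},\qquad Q\le|q_s|\le2Q.$$
Write $\tilde u_s=P_sx_s/q_s$ for $s\in S$, and $\tilde u_v=u_v$ for $v\notin S$. The constraints, before clearing denominators, are
$$(C\tilde u)_{A_s}\le0\quad(s\in S),\qquad(C\tilde u)_A\le2\Gamma/Q\quad\text{(all other rows)}.$$

Let $j\in\{0,1,2\}^S$ satisfy $a\cdot j=b$, and put $u=\sum_sj_sg^s$. The numbers $x_v=u_v/(DP_v)$ for $v\notin S$ and $x_s=(q_su_s-j_s)/P_s$ are integers. They give $\tilde u_s=u_s-j_s/q_s$. Since $Cu=0$, row $A_s$ evaluates to $-c_sj_s/q_s\le0$, and every other row to at most $2\Gamma/Q$.

Conversely, take a solution $x$. The vector $C\tilde u$ has at most $\Gamma$ entries, each at most $2\Gamma/Q$, and they sum to zero. So $\|C\tilde u\|\le2\Gamma^2/Q$. Define $u_s$ by the equation $(Cu)_{A_s}=0$. It is an integer, because $c_s$ divides $D$ and the other coordinates in this row are multiples of $D$.

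Put $j_s=q_su_s-P_sx_s$. Then $\tilde u_s=u_s-j_s/q_s$ and $(C\tilde u)_{A_s}=-c_sj_s/q_s$. This gives $0\le j_s\le4\Gamma^2=R$, and hence
$$\|Cu\|\le(2\Gamma^2+\Gamma R)/Q<1.$$
As $Cu$ is integral, it is zero. The definition of $j_s$ also gives $u_s\equiv\alpha_sj_s\pmod{P_s}$. By Lemma 6, $\varphi$ is satisfiable.

**Filling in $H$.** Add the missing variables with domain $\{0\}$ and the missing constraints as $0\le0$. Using (F1), restrict the domains so that feasibility is preserved and always $\sum_v|x_v|\le U$, where $U$ has polynomial bit length. Replace each constraint $A(x)\le b_A$ by
$$(2U+1)A(x)+\sum_vx_v\le(2U+1)b_A+U,$$
where the sum ranges over the neighbours of $A$ in $H$ that do not yet occur in it. The solutions do not change, and the incidence graph becomes $H$. A similar device appears in [Eiben *et al.*, 2018, Lemma 4].

All numbers in the construction have polynomial bit length and are computable in polynomial time. □

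## 4 Results for Unary-Coefficient ILP

The reduction above needs exponentially large coefficients. Without them, strong sets take over the role of cells.

**Theorem 7.** *An instance $I$ of UNARY-COEFFICIENT ILP FEASIBILITY with incidence graph $H$ can be decided in time $|I|^{O(\rho(H)^4)}$.*

**Theorem 8.** *There is a polynomial-time algorithm that takes a pattern $H$, a strong set $Y$ with its owners, and a 3-CNF formula $\varphi$ with at most $|Y|/60$ clauses, and outputs an instance of UNARY-COEFFICIENT ILP FEASIBILITY with incidence graph $H$ that is feasible if and only if $\varphi$ is satisfiable.*

### 4.1 Towards a Proof of Theorem 7

We show that a feasible instance on a robust pattern has an integer solution near every fractional solution. We begin with two combinatorial lemmas. The first is a special case of an orientation theorem of Frank *et al.* [2003], and we include a short proof. A constraint *crosses* a partition if it has neighbours in at least two parts.

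**Lemma 9.** *If every partition of $Y$ into $p\ge2$ parts is crossed by at least $p$ constraints, then $Y$ is strong.*

*Proof.* We maintain a partition of $Y$, and owners for some non-crossing constraints, such that each part is strongly connected. Start with singletons.

While there are at least two parts, take a minimal nonempty set $F$ of crossing constraints that meets at most $|F|$ parts. One exists by the hypothesis. By minimality, $F$ meets exactly $|F|$ parts, and Hall's theorem matches its constraints to these parts. Give each constraint an owner in its matched part. If a nonempty proper subset of these parts had no outgoing arc, its matched constraints would contradict minimality. So the union of these parts is strongly connected, and we merge them. □

The second lemma adapts an argument of Dirac [1952].

**Lemma 10.** *In a robust pattern with parameter $\rho$, every cycle has at most $\rho$ variables and every path has at most $3\rho^2$ variables.*

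*Proof.* The variables of a closed walk that repeats no constraint form a strong set: give each constraint to its predecessor. This proves the first claim.

Now take a path whose ends are distinct variables. By Menger's theorem, its ends are joined by two paths with no common constraint. Their union $U$ is such a closed walk, so it has at most $\rho$ variables and at most $3\rho$ vertices. These vertices cut the original path into at most $3\rho-1$ segments. Each segment with nonempty interior extends through $U$ to a cycle. The path therefore has at most $\rho+(3\rho-1)\rho$ variables. □

For the next two lemmas, let $M$ be an integer matrix with $n$ columns and entries of absolute value at most $\Delta\ge1$. Assume that its incidence graph is a subgraph of a robust pattern on the same variables, with parameter $\rho$. Put
$$\gamma=(\rho\Delta)^\rho,\qquad\ell=3\rho^2,\qquad\chi=\ell\,(n^2\gamma\Delta)^\ell.$$
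For a set $E$ of rows, $M_E$ denotes the corresponding submatrix.

**Lemma 11.**

*(a) The inverse of every nonsingular submatrix of $M$ has entries of absolute value at most $\chi$.*

*(b) Suppose some combination of the rows in $E$ with all multipliers positive is zero. Then every real vector in $\ker M_E$ is within distance $n\gamma$ of an integer vector in $\ker M_E$.*

*Proof.* (a) Permute the submatrix $B$ so that its diagonal has no zeros, and give each row to its diagonal variable. The strong components of the resulting digraph are strong sets, so they have size at most $\rho$. Write $B=B_0+B_1$, where $B_0$ is block diagonal on these components and $B_1$ is strictly block triangular. Then $B_0$ is nonsingular, and Cramer's rule bounds the entries of $B_0^{-1}$ by $\gamma$.

A nonzero entry of $(B_0^{-1}B_1)^i$ yields a directed path through $i+1$ components. Distinct variables own distinct rows, so this is a path in the pattern with at least $i+1$ variables. By Lemma 10, $(B_0^{-1}B_1)^\ell=0$. The bound now follows from
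$$B^{-1}=\sum_{i<\ell}(-B_0^{-1}B_1)^iB_0^{-1}.$$

(b) Let $w\ne0$ be a kernel vector with minimal support $Y$. We claim that $Y$ is strong. Given a partition $Y_1,\dots,Y_p$ of $Y$ with $p\ge2$, form the matrix with columns $M_E(w|_{Y_i})$, where $w|_{Y_i}$ is zero outside $Y_i$. By minimality of $Y$, its kernel is spanned by the all-ones vector, so its rank is $p-1$. Its nonzero rows are linearly dependent by the assumption on $E$, so there are at least $p$ of them. Each of them sums to zero, and therefore belongs to a crossing constraint. Lemma 9 proves the claim.

Thus $|Y|\le\rho$, and by Cramer's rule $w$ scales to an integer vector of norm at most $\gamma$. The kernel has a basis of such vectors. Expand the given vector in this basis and round the coefficients down. □

**Lemma 12.** *If $Mx\le b$ has an integer solution, then every real solution $x^*$ is within distance $(2n\Delta)^{O(\rho^3)}$ of an integer solution.*

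*Proof.* Put
$$L=n^2\Delta\gamma,\qquad e=n\chi(L+1)+n\gamma,\qquad R=e+1,\qquad T=2n\Delta R.$$
Let $z$ be an integer solution closest to $x^*$, and let $\delta=\|x^*-z\|$. We prove $\delta\le RT$, which is a bound of the required order.

Suppose $\delta>RT$, and set $v=(R/\delta)(x^*-z)$. Let $F$ be the set of rows with slack at most $T$ at $z$. Then $M_Fv\le\mathbf 1$.

Let $E\subseteq F$ consist of the rows that vanish on the whole cone $\{g:M_Fg\le0\}$. By Farkas' lemma, the negative of each row in $E$ is a nonnegative combination of rows in $F$. Every row used with a positive multiplier again lies in $E$. Adding these relations shows that $E$ satisfies the hypothesis of Lemma 11(b).

Each row of $F\setminus E$ is negative somewhere on the cone. Adding and scaling such points shows that the system
$$M_Eg\le0,\qquad M_{F\setminus E}\,g\le-L\mathbf 1$$
is solvable. By (F4) and Lemma 11(a), it has a solution $g$ with $\|g-v\|\le n\chi(L+1)$. This $g$ lies in the cone, so $M_Eg=0$. Lemma 11(b) gives an integer vector $h$ with $M_Eh=0$ and $\|h-g\|\le n\gamma$.

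The choice of $L$ ensures $M_Fh\le0$. Moreover $\|h-v\|\le e$, so $\|h\|<2R$, and adding $h$ increases no row by more than $T$. Thus $z+h$ is an integer solution. But
$$\|x^*-z-h\|\le\delta-R+e<\delta,$$
a contradiction. □

*Proof of Theorem 7.* Consider a query of Lemma 3 on a cell $K$. Its incidence graph is contained in the robust pattern $H[K]$. Writing the domains as rows only adds constraints of degree one, which affects neither robustness nor $\rho$.

Solve the linear relaxation, and answer no if it is infeasible. Otherwise, Lemma 12 lets us restrict the search to a box of radius $|I|^{O(\rho^3)}$ around the solution found. An integer translation moves this box to the origin.

By Lemma 10, every edge of $H[K]$ joins a vertex to one of its $2\rho-1$ nearest ancestors in a depth-first search tree. Each vertex together with these ancestors forms a bag of a tree decomposition of width less than $2\rho$. Now (F3) answers the query in time $|I|^{O(\rho^4)}$. □

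### 4.2 Lower Bounds

Each constraint will say, roughly, that its owner is at least a weighted average of its other variables. The minimum value then spreads along the arcs, so all of $Y$ agrees on one number. Some variables act as filters that test residues of this number.

*Proof of Theorem 8.* Let $k=|Y|$, and let $\varphi$ have $m$ clauses, where $1\le m\le k/60$. A *test* $(p,r,w)$, with $0\le r,w<p$, asks of an integer $y$ that $(y-r)\bmod p\le w$.

We use the Chinese remainder encoding of Eiben *et al.* [2018, Theorem 5], which goes back to Stockmeyer and Meyer [1973]. Assign the $i$-th prime to the $i$-th Boolean variable, and require the residue of $y$ modulo this prime to be $0$ or $1$. For each clause, exclude its one falsifying residue modulo the product of its three primes. This gives at most $4m$ tests with polynomially bounded moduli. Some $y$ passes all of them exactly when $\varphi$ is satisfiable, and then arbitrarily large $y$ do.

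**Filters.** Take the union $G$ of an in-arborescence and an out-arborescence, with a common root, in the digraph on $Y$. It is strongly connected and has fewer than $2k$ arcs. So we can find an independent set $Z$ of $G$ with $|Z|\ge k/5$. For $z\in Z$, let $\beta(z)$ be a constraint that contributes an arc of $G$ into $z$. Its owner lies outside $Z$.

Group the members of $Z$ by their value of $\beta$. A group of size one is a *single*. Split each larger group into *pairs*, removing any leftover member from $Z$. This produces at least $k/15\ge4m$ singles and pairs. Give each of them a test, so that every test is used. The members of $Z$ are the *filters*.

Let $L$ be $k$ times the largest modulus, and put
$$N=(L+1)^2,\qquad Q=kN+1,\qquad N'=2QL+1.$$
Each $v\in Y$ has unbounded domain and receives an affine form $f_v$ and a positive integer $q_v$:

- If $v\notin Z$, then $f_v=x_v$ and $q_v=1$.
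- If $v$ is a single or the first member of a pair, with test $(p,r,w)$, then $f_v=px_v-r$ and $q_v\equiv-1\pmod p$.
- If $v$ is the second member of such a pair, then $f_v=px_v+r+w$ and $q_v\equiv1\pmod p$.

For filters, choose $q_v$ between $Q$ and $2Q$. Given an integer $y$, write $d_v=f_v-q_vy$. Let $W_A\le L$ be the sum of the values $w$ over the singles and pairs with $\beta=A$.

We claim that $y$ passes all tests if and only if the filters have integer values satisfying
$$d_z\ge0\quad(z\in Z),\qquad\sum_{z:\,\beta(z)=A}d_z\le W_A\quad\text{(all }A).\tag{4}$$
For a single or first member $z$, the value $d_z$ ranges over the residue class of $y-r$. For a second member $z'$, the value $d_{z'}$ ranges over the class of $r+w-y$. If $y$ passes, take $d_z=(y-r)\bmod p$ and $d_{z'}=w-d_z$. This satisfies (4), and the sum over all filters is at most $L$.

Conversely, assume (4). Each pair has $d_z+d_{z'}\equiv w\pmod p$, hence $d_z+d_{z'}\ge w$, and the bound $W_A$ forces equality. A single is alone in its group. In both cases $0\le d_z\le w$, so the test is passed.

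**Constraints.** Let $A$ have owner $h$ and at least one other neighbour in $Y$. Its inequality is
$$\sum_v\omega_{A,v}\,(q_hf_v-q_vf_h)\le b_A,\tag{5}$$
summed over those other neighbours, with the following parameters.

| Owner | $\omega_{A,v}$ for $v\notin Z$ | $\omega_{A,v}$ for $v\in Z$ | $b_A$ |
|---|---|---|---|
| $h\notin Z$ | $N$ | $L+1$ if $\beta(v)=A$, otherwise $1$ | $(L+1)W_A+L$ |
| $h\in Z$ | $N'$ | $1$ | $2QL$ |

In (5) the owner has a negative coefficient and the other variables have positive coefficients. Variables outside $Y$ get domain $\{0\}$, and coefficient $1$ in each adjacent constraint of this type. Each remaining constraint says that the sum of its variables is nonnegative. The incidence graph is exactly $H$, and all numbers are polynomial in $k$.

Note that, for every $y$,
$$q_hf_v-q_vf_h=q_hd_v-q_vd_h.$$

**Completeness.** Let $y$ pass all tests. Set $x_v=y$ on $Y\setminus Z$, and choose the filters as in the claim. If $h\notin Z$, the left side of (5) is at most $(L+1)W_A+L$. If $h\in Z$, it is at most $2QL$. For large $y$ all variables are nonnegative, so the remaining constraints hold too.

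**Soundness.** Take a solution and let $y=\min_{v\in Y}f_v/q_v$. Suppose a filter $h$ attains this minimum. Choose an arc $h\to v$ of $G$, so that $v\notin Z$. In the constraint contributing this arc, every bracket in (5) is a nonnegative integer. Since $N'>b_A$, the bracket of $v$ is zero, and $v$ attains the minimum as well. Thus the minimum is always attained outside $Z$. In particular, $y$ is an integer and every $d_v$ is a nonnegative integer.

Call $v$ *low* if either $v\notin Z$ and $d_v=0$, or $v\in Z$ and $d_v<N$. We have just found a low variable. Let $h\to v$ be an arc of $G$ with $h$ low, contributed by a constraint $A$.

- If $h\notin Z$, then (5) reads $\sum_{v'}\omega_{A,v'}d_{v'}\le b_A<N$. So $v$ is low.
- If $h\in Z$, then $v\notin Z$. Every product $\omega_{A,v'}q_{v'}$ is at most $N'$, so (5) gives $N'q_hd_v\le b_A+kN'd_h<N'Q$. Hence $d_v=0$.

By strong connectivity, every variable of $Y$ is low. For a constraint $A=\beta(z)$, the owner $h$ therefore has $d_h=0$, and (5) gives
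$$(L+1)\sum_{z':\,\beta(z')=A}d_{z'}\le(L+1)W_A+L.$$
By integrality, (4) holds. So $y$ passes all tests and $\varphi$ is satisfiable. □

## 5 Consequences

Theorems 2 and 8 apply to any graphs that a reduction can construct. No closure property is required.

**Corollary 13.** *Let $H_1,H_2,\dots$ be patterns such that $H_n$ is computable in time polynomial in $n$.*

*(a) If $\kappa(H_n)=\Omega(n)$, then ILP FEASIBILITY on these incidence graphs is NP-complete. Under ETH, it cannot be decided on $H_n$ in time $2^{o(n)}|I|^{O(1)}$.*

*(b) The same holds with unary coefficients if a strong set of size $\Omega(n)$ and its owners can be computed along with $H_n$.*

*Proof.* Given a formula with $m$ clauses, apply Theorem 2 or Theorem 8 to $H_n$ for a suitable $n=O(m)$. Membership in NP is (F1). □

In particular, adding one edge to a forest can destroy tractability. Moreover, the star in Theorem 5 of Eiben *et al.* [2018] can be replaced by any connected graph.

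**Corollary 14.** *UNARY-COEFFICIENT ILP FEASIBILITY with $n$ variables is NP-complete, and under ETH has no $2^{o(n)}|I|^{O(1)}$ algorithm, in each of the following cases:*

*(a) the incidence graph is a single cycle;*

*(b) the primal graph, which joins variables that share a constraint, is $G_n$, for any prescribed polynomial-time constructible sequence of connected $n$-vertex graphs.*

*Proof.* The variables of a cycle form a strong set. For (b), put two constraints on every edge of $G_n$ and give one to each endpoint. □

Finally, consider optimization in its decision form: is there a solution whose objective value reaches a given threshold? The objective and threshold are encoded like the coefficients and are not part of the incidence graph.

**Corollary 15.** *For this problem, Theorems 1 and 2 hold with $\mu$ in place of $\kappa$. Theorem 7 holds with $\tau$ in place of $\rho$, and Theorem 8 holds with $Y$ the variable set of a given thin tree.*

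*Proof.* Let $H^+$ be $H$ with one extra constraint adjacent to all variables. Optimization on $H$ is feasibility on a subgraph of $H^+$. Conversely, the extra constraint of an instance on $H^+$ can serve as objective and threshold. It remains to compute the parameters of $H^+$.

The cells of $H^+$ are the variable sets of the components of $H$, so $\kappa(H^+)=\mu(H)$.

Given a thin tree, root it at a variable. Give each tree constraint to its child and the extra constraint to the root. This makes the variables of the tree strong in $H^+$. Conversely, given a strong set in $H^+$, take an in-arborescence towards the owner of the extra constraint. Its arcs leave distinct variables other than that owner, so they come from distinct constraints of $H$ and form a thin tree. Hence $\rho(H^+)=\tau(H)$. □

## 6 Concluding Remarks

With binary coefficients, the tractability of acyclic instances extends to patterns with small cells, and Theorem 2 shows that every large cell can encode a proportionally large formula. Under ETH, this fixes the exponent up to a constant factor on efficiently constructible families with $\kappa(H_n)=\Theta(n)$.

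With unary coefficients, our bounds leave a gap between $2^{\Omega(\rho)}$ and $|I|^{O(\rho^4)}$. We do not know whether time $|I|^{O(\rho)}$ is achievable. Both reductions also use exponentially large variable values, so the two encodings of Eiben *et al.* [2018] with unary domains would need different arguments.
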